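# Exact Backpropagation by Predictive Coding without a Forward Pass, Unit Steps, or Timed Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive coding networks (PCNs) learn by descending an energy made of local prediction errors. They are known to reproduce the weight update of backpropagation (BP) exactly on convolutional and recurrent networks and, once identity nodes are inserted, on every computational graph. These results need three conditions: (i) inference starts at the forward pass, (ii) all neurons take synchronous steps of size one, and (iii) each layer updates its weights at its own prescribed instant. We remove all three, and the identity nodes, by adding an absolute-value term to the energy. The resulting local algorithm reaches the exact BP update in finite time from any state in a prescribed bounded set, with arbitrary step sizes in $(0,1]$, asynchronous neurons, and delayed messages. For suitable precisions, we determine the smallest coefficient of the new term that works: it is the magnitude of the neuron's BP error. Finite-time exactness also holds in continuous time, even on graphs with cycles. Finally, we prove that smooth error energies cannot achieve this.

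## 1 Introduction

Predictive coding describes the cortex as a hierarchy in which each level predicts the activity of the next [1]. Its supervised form, *inference learning* (IL), clamps the input and the label, lets the hidden neurons reduce the total squared prediction error, and then applies a local weight update. This update approximates that of BP [2].

A variant, *zero-divergence IL* (Z-IL), turns the approximation into an equality. Song et al. [3] proved this for fully connected networks, and Salvatori et al. [4] for convolutional and many-to-one recurrent networks. It was later extended to all computational graphs, by inserting identity nodes until all paths from a node to the output have the same length [5]. In each case, Z-IL requires:

- **(C1)** the hidden neurons start at their forward-pass values;
- **(C2)** they move synchronously, with step size $\gamma=1$;
- **(C3)** the weights at distance $l$ from the output are updated exactly at time $l$.

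Ablation experiments show that dropping any one condition destroys the equality [4, 5]. Later work has removed some of them. The closest result is that of Scurria [8], whose saddle dynamics on a doubled state space is exact from any initial state after twice as many steps as there are layers. It still uses synchronous unit steps, and its continuous-time version is exact only in the limit.

In this work, we remove all three conditions at once. We add to the energy a term $r_v|\varepsilon_v|$ for each hidden neuron $v$, where $\varepsilon_v$ is its prediction error. The term acts like static friction: a neuron that agrees with its prediction does not move under feedback weaker than $r_v$, but still transmits that feedback. We call the algorithm *threshold inference learning* (T-IL). The term is a classical exact penalty [15], and Section 7 lists the ideas that we borrow.

Our contributions are the following.

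- We prove that T-IL does exact BP in finite time on every acyclic computational graph, without (C1)–(C3) and without added nodes (Theorem 1).
- We show that, for suitable precisions, it suffices that each $r_v$ exceeds the magnitude of the BP error at $v$ (Theorem 2).
- We prove finite-time exactness in continuous time, also for graphs with cycles, with a time bound that is attained (Theorem 3).
- We prove converses. Smaller thresholds fail, as do all smooth error energies with a simultaneous weight update (Theorem 4). Explicit Euler schemes must tune either their step size or their initial state (Theorem 5).

| Method | Initial state | Exact in finite time for | Weight updates | Networks |
|---|---|---|---|---|
| Z-IL [3, 4, 5] | forward pass | $\gamma=1$ | timed by level | levelled graphs |
| Fixed predictions [7] | stored forward pass | $\gamma=1$ | simultaneous | layered |
| Dyadic BP [8] | arbitrary | $\gamma=1$ | simultaneous | layered |
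| PC-ALM [9] | forward pass | limit only | simultaneous | proved for linear |
| **T-IL** | any in a bounded set | all $\gamma\in(0,1]$, asynchronous, or continuous time | simultaneous | all acyclic graphs |

*Table 1: Exactness results for local inference dynamics.*

## 2 Preliminaries

### 2.1 ANNs trained with BP

A network is a finite directed acyclic graph with input nodes, a set $H$ of hidden nodes, and output nodes. Edges point towards the outputs, which have no children. We write $L$ for the largest number of hidden nodes on a directed path.

Each non-input node $c$ computes a locally Lipschitz real function $g_c(x;\theta)$ of the values of its parents and of the weights $\theta$. Weights may be shared. This covers convolutional, residual and attention networks, and unrolled recurrent networks with any number of outputs.

For a child $c$ of $v$, let $a_{cv}=\partial g_c/\partial x_v$. Where a derivative does not exist, as for ReLU at $0$, we fix any locally bounded convention and use it in all algorithms.

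Given an input and a label $s$, the forward pass is $y_c=g_c(y;\theta)$, and the loss is $E=\frac12\sum_o(s_o-y_o)^2$, summed over the outputs. BP computes

$$\delta_o=s_o-y_o,\qquad \delta_v=\sum_{c}a_{cv}(y)\,\delta_c\quad(v\in H),\tag{1}$$

$$\Delta\theta^{\rm BP}=\alpha\sum_c\delta_c\,\partial_\theta g_c(y;\theta),\tag{2}$$

where $\alpha>0$ is the learning rate.

### 2.2 PCNs trained with IL

The corresponding PCN has a value node $x_v$ for every node $v$. Inputs and outputs are clamped to the training pair. The prediction at a non-input node is $\mu_c=g_c(x;\theta)$, and its error is $\varepsilon_c=x_c-\mu_c$. IL performs gradient descent on $\frac12\sum_c\varepsilon_c^2$, first in the hidden values and then in the weights:

$$\Delta x_v=\gamma\Big(-\varepsilon_v+\sum_c a_{cv}(x)\,\varepsilon_c\Big),\qquad \Delta\theta=\alpha\sum_c\varepsilon_c\,\partial_\theta g_c(x;\theta).\tag{3}$$

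Z-IL is (3) under (C1)–(C3).

## 3 Acyclic Computational Graphs

### 3.1 PCNs Trained with T-IL

Give each hidden node a *threshold* $r_v\ge0$ and a *precision* $\kappa_v>0$, and let

$$F=\sum_o\tfrac12\varepsilon_o^2+\sum_{v\in H}\Big(\tfrac{\kappa_v}{2}\varepsilon_v^2+r_v|\varepsilon_v|\Big).\tag{4}$$

The error node of $v\in H$ stores a number $u_v\in[-r_v,r_v]$, which plays the role of the derivative of $r_v|\varepsilon_v|$. It emits $e_v=\kappa_v\varepsilon_v+u_v$. At an output, $e_o=\varepsilon_o$. The feedback to $v$ is $b_v=\sum_c a_{cv}(x)\,e_c$.

Let $\operatorname{clip}_r$ be the projection onto $[-r,r]$. An inference step of size $\gamma\in(0,1]$ at $v$ is

$$q_v=b_v+\Big(\frac1\gamma-1\Big)\kappa_v\varepsilon_v,\qquad u_v^+=\operatorname{clip}_{r_v}(q_v),\qquad x_v^+=x_v+\frac{\gamma}{\kappa_v}\big(-\kappa_v\varepsilon_v-u_v^++b_v\big),\tag{5}$$

and the weight update is

$$\Delta\theta=\alpha\sum_c e_c\,\partial_\theta g_c(x;\theta).\tag{6}$$

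Both rules are local. For $r_v=0$ and $\kappa_v=1$, they are exactly (3). Rearranging (5) gives

$$x_v^+-\mu_v=\frac{\gamma}{\kappa_v}\big(q_v-\operatorname{clip}_{r_v}(q_v)\big).\tag{7}$$

Hence $u_v^+\in r_v\operatorname{Sign}(x_v^+-\mu_v)$, where $\operatorname{Sign}(0)=[-1,1]$. So (5) is a gradient step on $F$ in which each neuron treats its own absolute value implicitly. Its fixed points are the stationary points of $F$, that is, the states with $e_v=b_v$ and $u_v\in r_v\operatorname{Sign}(\varepsilon_v)$ for all $v\in H$.

We call a state $(x,u)$ **exact** if $x_v=y_v$ and $u_v=\delta_v$ for all $v\in H$. In an exact state, (6) and (2) agree term by term.

> **Algorithm 1: Learning one training pair with T-IL**
>
> **Require:** inputs and outputs are clamped. The hidden state is left as it is.
> 1. For $t=0,\dots,T-1$, update every active hidden node via (5).
> 2. Update all weights via (6).

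**Schedules.** At time $t$, node $v$ uses its own step size $\gamma_{v,t}\in[0,1]$. It is *active* if $\gamma_{v,t}>0$, and otherwise keeps its state. Each number $\mu_v$, $a_{cv}$, $e_c$ that it receives may be the value from any of the times $\max(0,t-d),\dots,t$, where $d$ is the maximal delay. It computes $\varepsilon_v$ from its current value and the received prediction.

We measure time in *rounds*, delimited by any times $0=t_0<t_1<\cdots$ such that

$$\sum_{t=t_k+d}^{t_{k+1}-1}\gamma_{v,t}\ge1\qquad\text{for all }v\in H,\ k\ge0.\tag{8}$$

The neurons have no knowledge of the rounds.

### 3.2 Exactness at Every Step Size

The first theorem keeps the quadratic part of the energy as in IL.

**Theorem 1.** *Fix a network, a bounded set $\mathcal B$ of weights and training pairs, and $R>0$. Let all $\kappa_v=1$. There are a box $X\supseteq[-R,R]^H$, containing all forward passes from $\mathcal B$, and thresholds $r_v$, given by (11), with the following properties. For all weights and training pairs in $\mathcal B$, every initial state with $x_0\in X$, and every schedule:*

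1. *the values stay in $X$, and the state is exact at all times $t\ge t_{2L}$, so that*
$$\Delta\theta=\Delta\theta^{\rm BP}\qquad\text{for every }T\ge t_{2L};$$
2. *if $d=0$, then $F_{t+1}\le F_t-\|x_{t+1}-x_t\|^2$ for every $t$.*

The thresholds do not depend on the step sizes or on the delays.

*Proof (sketch; the full proof is in Appendix A).*

**Step 1.** The threshold of each neuron exceeds all feedback that its children can send. So the neuron moves towards its prediction at a guaranteed speed and never overshoots.

**Step 2.** A neuron whose parents have stopped reaches its prediction within one round. After $L$ rounds, $x=y$.

**Step 3.** From then on, (5) reads $u_v^+=b_v$. After $L$ more rounds, $u=\delta$. ∎

Since the values never leave $X$, no reset is needed between examples. Let $\mathcal B$ contain the weights and examples of any finite run of BP. By induction on the examples, T-IL reproduces the whole run, with each inference starting where the previous one ended.

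### 3.3 The Smallest Thresholds

The thresholds of Theorem 1 are worst-case bounds. With suitable precisions, they can be lowered to the actual BP errors. Define the *margin*

$$m=\min_{v\in H}\,(r_v-|\delta_v|).$$

**Theorem 2.** *Fix a network, its weights, and a training pair such that every $a_{cv}$ is Lipschitz near $y$. Fix $\gamma_0\in(0,1]$ and $R>0$. There are precisions $\kappa_v$ and a constant $U$, independent of the thresholds, with the following properties. For every initial state within maximum-norm distance $R$ of $(y,\delta)$, and every schedule whose nonzero step sizes are at least $\gamma_0$:*

1. *if $m\ge0$, the state converges to $(y,\delta)$, geometrically in the number of rounds;*
2. *if $m>0$, the state is exact at all $t\ge t_{k+2L}$, where $k=\max\big(0,\lceil\log_{4/3}(U/m)\rceil\big)$.*

*If the $g_c$ are globally Lipschitz in $x$ and the $a_{cv}$ are bounded, one choice of precisions works for all initial states, and only $U$ depends on the initial state.*

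The proof is in Appendix B. The last sentence covers convolutional, residual and plain recurrent networks with $\tanh$, and with ReLU when no pre-activation of the forward pass is exactly zero.

Some condition on the precisions is needed. Take one hidden node with prediction $-1$, output $\max(x_v,0)$, and label $4$. Then $\delta_v=0$, yet for $\kappa_v=r_v=1$, the state $x_v=u_v=1$ is a fixed point.

## 4 Recurrent Networks in Continuous Time

We now show that finite-time exactness does not depend on discretization or on an ordering of the neurons.

### 4.1 Networks with Cycles Trained with BP

Allow cycles among the hidden nodes, and let all $g_c$ be $C^2$. Assume that $x\mapsto(\varepsilon_v(x))_{v\in H}$ is a diffeomorphism of $\mathbb R^H$. This holds for every acyclic graph, and whenever the hidden prediction map is a contraction.

The network then has a unique fixed point $y$, and the linear system (1) has a unique solution $\delta$. By implicit differentiation, (2) equals $-\alpha\nabla_\theta E$. This is recurrent BP [20].

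### 4.2 Networks with Cycles Trained with T-IL

Let all precisions equal one number $\kappa\ge1$. Inference is the gradient flow of $F$, with arbitrary rates $\gamma_v\ge\gamma_0>0$:

$$\dot x_v=\gamma_v\,(-\kappa\varepsilon_v-u_v+b_v),\qquad u_v\in r_v\operatorname{Sign}(\varepsilon_v).\tag{9}$$

A solution is an absolutely continuous $x$ and a measurable $u$ that satisfy (9) almost everywhere. Only $x$ needs an initial value, so the state space is that of IL. Let $F_0$ be the initial energy.

**Theorem 3.** *Fix such a network, its weights, a training pair, and any $x(0)$. Solutions of (9) exist for all $t\ge0$.*

1. *Let $m>0$. There are constants $\Lambda\in\mathbb R$ and $\sigma>0$, independent of $\kappa$ and of the rates, such that if $\nu=\kappa-\Lambda>0$, every solution is exact for almost all*
$$t\ge T=\frac{1}{2\nu\gamma_0\sigma^2}\,\log\Big(1+\frac{2\nu\,(F_0-E)}{m^2}\Big).\tag{10}$$
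*There are networks for which this time is attained.*
2. *If $\kappa=1$ and all thresholds equal one sufficiently large number, every solution is likewise exact after a finite time.*

The proof is in Appendix C.

## 5 Necessity of the Thresholds

Call an acyclic network *standard* if $g_c=\beta_c+\sum_p\theta_{cp}f(x_p)$, where $f$ is continuous and nondecreasing, and $f'(z)\ne0$ only if $f$ takes the value $f(z)$ at $z$ alone. Examples are $\tanh$, and ReLU with $f'(0)=0$.

For such a network, (6) consists of the increments $\alpha e_c$ for the biases and $\alpha e_cf(x_p)$ for the connections. We compare these with the increments of BP one by one, before summing over shared weights, as in [4, Theorem 1].

**Theorem 4.** *Fix a standard network, its weights, and a training pair. In each of the following cases, the distance between the vector of increments and that of BP has a positive lower bound over all states:*

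1. *the energy is $\sum_c\varphi_c(\varepsilon_c)$, with each $\varphi_c$ continuously differentiable and minimal at $0$, the error signals are $e_c=\varphi_c'(\varepsilon_c)$, and some hidden $\delta_v$ is nonzero;*
2. *the energy is (4), with any fixed precisions, and $m<0$.*

The proof is in Appendix D. By the first case, no inference procedure can make a simultaneous update exact under the energy of IL. The second case combines with Theorem 2 as follows.

**Corollary.** *Consider a standard network with $f$ Lipschitz, and $f'$ bounded and Lipschitz near each hidden $y_v$. Take precisions and schedules as in Theorem 2. From any initial state, the increments of T-IL converge to those of BP if and only if $r_v\ge|\delta_v|$ for all $v\in H$. If all these inequalities are strict, the increments become equal in finite time.*

The next result concerns (C1) and (C2). It allows timed updates and any number of auxiliary variables. Fix the weights and the input. The BP update of one weight is then an affine function $h(s)$ of the label $s\in\mathbb R^n$. It is nonconstant whenever the output has a nonzero derivative in that weight.

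**Theorem 5.** *Let $h$ be affine and nonconstant, let $P_t:\mathbb R^N\to\mathbb R$ be Borel readouts, and let $V:\mathbb R^N\times\mathbb R^n\to\mathbb R^N$ be differentiable almost everywhere. For all but countably many $\gamma$, and almost every $(z_0,s)$, the iteration $z_{t+1}=z_t+\gamma V(z_t,s)$ satisfies*

$$P_t(z_t)\ne h(s)\qquad\text{for all }t.$$

*If $V$ is locally Lipschitz, then at each fixed time the same inequality holds for the flow $\dot z=V(z,s)$, for almost every $(z_0,s)$ for which the flow is defined.*

The proof is in Appendix E. The theorem applies to IL and to the dynamics of [8], since the update of a weight entering a hidden node does not read the label directly. T-IL avoids it because its step is implicit and its flow is discontinuous.

## 6 Computational Analysis of T-IL

A step of T-IL costs a step of IL, plus a constant number of scalar operations and one stored number per hidden node.

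Consider Theorem 1 with a common step size $\gamma$ and no delays. From any state in $X$, the values settle within $L\lceil1/\gamma\rceil$ steps. The errors settle within $L$ further steps, because Lemma A.1 needs only one update per node and round. From the forward pass, $L$ steps suffice for every $\gamma\in(0,1]$. This matches the depth-many steps that Z-IL takes at $\gamma=1$.

We claim no speedup over BP; see [11] for limits on such speedups. The thresholds in Theorem 1 and the precisions in Theorem 2 can grow exponentially with depth.

## 7 Related Work

Besides Z-IL, predictive coding recovers BP when predictions are frozen at the forward pass [6], and does so in finitely many steps if $\gamma=1$ [7]. Rosenbaum [7] also observed that an equilibrium of the quadratic energy can sit at the forward pass only if the gradient vanishes. Theorem 4 extends this observation to all states and all smooth error penalties.

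Other correspondences hold in a limit, such as infinitesimal inference [12] or infinite width [13]. Seely and Gould [9] add dual ascent on Lagrange multipliers and prove asymptotic convergence for linear networks. Once the values of T-IL have settled, its errors follow the usual adjoint iteration, as in [8, 10].

Several ingredients come from optimization and control. LeCun [14] identified BP errors with Lagrange multipliers. An absolute-value penalty is classically exact, locally, once its coefficient exceeds the multipliers [15]. These two facts suggest the threshold $|\delta_v|$, and exact penalties have been used to train deep networks [16]. Finite-time convergence of nonsmooth penalty flows was studied by Forti et al. [17], and the proof of Theorem 3 uses the same kind of Lyapunov argument. The implicit treatment of the sign in (5) follows sliding-mode discretization [18]. The delay model and the nested boxes in Appendix B follow [19].

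To our knowledge, what is new is the local rule (5), its finite-time exactness for nonlinear networks under arbitrary schedules, the global validity of the sharp threshold, and the converses.

## 8 Conclusion

One additional term in the energy makes the BP update an equilibrium of inference, reached in finite time. A forward pass, unit steps, synchrony, layer-specific timing, and identity nodes are then unnecessary. Among energies that sum penalties of individual errors, a simultaneous exact update requires a nonsmooth term, and we have found its minimal size.

Like IL, T-IL still uses symmetric feedback weights and one global signal to apply the weight update. We do not settle finite-time exactness in the boundary case $m=0$.

## Appendix A: Proof of Equivalence on Acyclic Graphs

We write $(z)_+=\max(z,0)$. A tilde marks a quantity computed from received, possibly delayed, messages. The *depth* of a hidden node is the largest number of hidden nodes on a path ending at it. Its *height* is the same for paths starting at it. Both lie in $\{1,\dots,L\}$.

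**Proof of Theorem 1.** For each input $v$, let $X_v$ be a compact interval containing all its values in $\mathcal B$. For each hidden $v$, in topological order, let $X_v$ be a compact interval that contains $[-R,R]$ and all values $g_v(x;\theta)$ with $\theta$ from $\mathcal B$ and $x_p\in X_p$ for all parents $p$. Let $D_v$ be its length, and let $X=\prod_{v\in H}X_v$. By induction, $y\in X$.

For each output, let $D_o$ bound $|\varepsilon_o|$ over $X$ and $\mathcal B$, and put $r_o=0$. Let $K_{cv}$ bound both $|a_{cv}|$ and the Lipschitz constant of $g_c$ in $x_v$, over the same sets. In reverse topological order, choose

$$r_v\ \ge\ D_v+\sum_cK_{cv}\,(D_c+r_c).\tag{11}$$

By (1) and reverse induction, $|\delta_v|\le r_v$ for all $v\in H$.

**Claim 1:** *$x_t\in X$ for all $t$. At each active node, $x_v^+$ lies between $x_v$ and $\tilde\mu_v$, and*

$$|x_v^+-\tilde\mu_v|\le\big(|x_v-\tilde\mu_v|-\gamma D_v\big)_+.\tag{12}$$

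Suppose that the values lie in $X$ up to time $t$. Then $\tilde\mu_v\in X_v$, and every received error satisfies $|\tilde e_c|\le D_c+r_c$. So (11) gives $|\tilde b_v|\le r_v-D_v$.

Assume $\tilde\varepsilon_v=x_v-\tilde\mu_v\ge0$, the other case being symmetric. Since $\gamma\le1$, we have $q_v\ge\tilde b_v\ge-r_v$. So (7) gives

$$x_v^+-\tilde\mu_v=\gamma\,(q_v-r_v)_+=\big((1-\gamma)\tilde\varepsilon_v+\gamma(\tilde b_v-r_v)\big)_+\le(\tilde\varepsilon_v-\gamma D_v)_+.$$

This proves (12), and places $x_v^+$ between two points of $X_v$. The claim follows by induction on $t$.

**Claim 2:** *If $v$ has depth $k$, then $x_{v,t}=y_v$ for all $t\ge t_k$.*

By induction on $k$, all parents of $v$ hold their forward-pass values from time $t_{k-1}$ on. So $\tilde\mu_v=y_v$ in every update from time $t_{k-1}+d$ on. At that time $|x_v-y_v|\le D_v$, since both points lie in $X_v$. By (12) and (8), this distance is zero at time $t_k$, and it remains zero.

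Thus $x_t=y$ for $t\ge t_L$, and Lemma A.1 below gives part 1.

**Claim 3:** *If $d=0$, then $F_{t+1}\le F_t-\|x_{t+1}-x_t\|^2$.*

Write $F=\sum_c\varphi_c(\varepsilon_c)$ with $\varphi_c(z)=\frac12z^2+r_c|z|$, and let $\Delta x=x_{t+1}-x_t$. First move the values and keep the old predictions. By Claim 1, each hidden $|\varepsilon_v|$ drops by $|\Delta x_v|$. So the sum drops by at least $\sum_vr_v|\Delta x_v|$.

Now refresh the predictions. Each $\mu_c$ changes by at most $\sum_vK_{cv}|\Delta x_v|$. Before and after this change, the error at $c$ lies in $[-D_c,D_c]$, where $\varphi_c$ is $(D_c+r_c)$-Lipschitz. By (11),

$$F_{t+1}-F_t\le-\sum_v\Big(r_v-\sum_cK_{cv}(D_c+r_c)\Big)|\Delta x_v|\le-\sum_vD_v|\Delta x_v|\le-\|\Delta x\|^2.\qquad∎$$

**Lemma A.1.** *Let the precisions be arbitrary, and let $|\delta_v|\le r_v$ for all $v\in H$. If $x_t=y$ for all $t\ge t_k$, then the state is exact for all $t\ge t_{k+L}$.*

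*Proof.* From time $t_k$ on, all hidden $\varepsilon_v$ vanish, $e_o=\delta_o$, and $a_{cv}=a_{cv}(y)$. We show by induction on $j$ that $u_v=\delta_v$ from time $t_{k+j}$ on, for each $v$ of height $j$.

Every update of $v$ from time $t_{k+j-1}+d$ on receives $\tilde\mu_v=y_v$, $\tilde a_{cv}=a_{cv}(y)$, and $\tilde e_c=\delta_c$. Hence $q_v=\delta_v$ by (1), and $u_v^+=\delta_v$. By (8), such an update occurs before $t_{k+j}$. ∎

## Appendix B: Proof of Equivalence at the Smallest Thresholds

**Proof of Theorem 2.** In this proof, $p$ ranges over hidden parents. In topological order, choose

$$D_v=\max\Big(R,\ 4\sum_pK_{vp}D_p\Big).$$

Here $K_{cp}$ bounds $|a_{cp}|$ and the Lipschitz constant of $g_c$ in $x_p$, on the set where every hidden parent $p'$ of $c$ satisfies $|x_{p'}-y_{p'}|\le D_{p'}$.

Each $a_{cv}$ is bounded on that set and Lipschitz near $y$. So there is a constant $J_{cv}$ such that, for $0<\eta\le1$,

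$$|x_p-y_p|\le\eta D_p\ \text{ for all }p\quad\Longrightarrow\quad|a_{cv}(x)-a_{cv}(y)|\le\eta J_{cv}.$$

For outputs, put $Q_o=\sum_pK_{op}D_p$. For hidden nodes, in reverse topological order, put

$$C_v=\sum_c\big(K_{cv}Q_c+J_{cv}|\delta_c|\big),\qquad \kappa_v=\max(1,\,4C_v/D_v),$$

$$U_v=\max\big(R,\ 2C_v+4\kappa_vD_v/\gamma_0\big),\qquad Q_v=2\kappa_vD_v+U_v.$$

Let $U=\max_vU_v$. None of these constants involves the thresholds. Define

$$S(\eta)=\{(x,u):\ |x_v-y_v|\le\eta D_v\text{ and }|u_v-\delta_v|\le\eta U_v\text{ for all }v\in H\}.$$

The initial state lies in $S(1)$. Assume $m\ge0$.

**Claim 1:** *Let $0<\eta\le1$, and let $v$ be active. If the current state and all states from which $v$ receives messages lie in $S(\eta)$, then*

$$|u_v^+-\delta_v|\le|q_v-\delta_v|\le\eta U_v/2,\tag{13}$$

$$\big(|x_v^+-y_v|-\eta D_v/2\big)_+\le(1-\gamma)\big(|x_v-y_v|-\eta D_v/2\big)_+.\tag{14}$$

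On $S(\eta)$, every hidden node $c$ satisfies $|\mu_c-y_c|\le\eta D_c/4$, and hence $|\varepsilon_c|\le2\eta D_c$. So $|e_c-\delta_c|\le\eta Q_c$, and this also holds for outputs. Likewise, $|\tilde\varepsilon_v|\le2\eta D_v$. By (1),

$$|\tilde b_v-\delta_v|\le\sum_c\big(|\tilde a_{cv}|\,|\tilde e_c-\delta_c|+|\tilde a_{cv}-a_{cv}(y)|\,|\delta_c|\big)\le\eta C_v.$$

Therefore $|q_v-\delta_v|\le\eta C_v+2\eta\kappa_vD_v/\gamma_0\le\eta U_v/2$.

Since $|\delta_v|\le r_v$, the point $u_v^+=\operatorname{clip}_{r_v}(q_v)$ lies between $\delta_v$ and $q_v$. This proves (13). It also gives $q_v-u_v^+=\lambda(q_v-\delta_v)$ for some $\lambda\in[0,1]$. Put $\omega=\lambda(1-\gamma)$. By (7),

$$x_v^+-y_v=\omega\,(x_v-y_v)+(1-\omega)(\tilde\mu_v-y_v)+\lambda\gamma\,\frac{\tilde b_v-\delta_v}{\kappa_v}.$$

We have $\lambda\gamma\le1-\omega$ and $C_v/\kappa_v\le D_v/4$. Hence

$$|x_v^+-y_v|\le\omega|x_v-y_v|+(1-\omega)\,\eta D_v/2.$$

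As $0\le\omega\le1-\gamma$, this gives (14).

**Claim 2:** *The state lies in $S((3/4)^k)$ for all $t\ge t_k$.*

For $k=0$, apply Claim 1 with $\eta=1$, by induction on $t$. Suppose that the claim holds for $k$, and let $\eta=(3/4)^k$. Then Claim 1 applies to every update from time $t_k+d$ on.

At that time, $(|x_v-y_v|-\eta D_v/2)_+\le\eta D_v/2$. By (8), the product of the factors $1-\gamma_{v,t}$ over the rest of the round is at most $\exp(-1)<\frac12$. So (14) gives $|x_v-y_v|\le\frac34\eta D_v$ from time $t_{k+1}$ on. Each node has also been active by then, so $|u_v-\delta_v|\le\eta U_v/2$ by (13). This proves the claim, and part 1.

**Claim 3:** *If $(3/4)^kU\le m$, then the state is exact for all $t\ge t_{k+2L}$.*

By (13), every update from time $t_k+d$ on has $|q_v|\le|\delta_v|+m\le r_v$. So $x_v^+=\tilde\mu_v$ by (7). By induction on $j$, each node of depth $j$ holds its forward-pass value from time $t_{k+j}$ on. Lemma A.1 now gives the claim, and part 2.

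Finally, suppose that the $g_c$ are globally Lipschitz and the $a_{cv}$ are bounded. Then $K_{cv}$ and $J_{cv}$ can be chosen so that their defining bounds hold for all $\eta>0$, and Claim 1 holds for all $\eta>0$ too. Any initial state lies in some $S(\eta_0)$. The same proof applies with $(3/4)^k\eta_0$ in place of $(3/4)^k$. ∎

## Appendix C: Proof of Equivalence in Continuous Time

**Proof of Theorem 3.** Here $x,\varepsilon,u,\delta$ denote vectors in $\mathbb R^H$. Let $\ell(x)=\frac12\sum_o\varepsilon_o^2$. Let $M(x)$ be the Jacobian of $x\mapsto\varepsilon$, which is invertible, and let $\Gamma=\operatorname{diag}(\gamma_v)$.

Define the $C^2$ function $\psi\ge0$ by $\psi(\varepsilon(x))=\ell(x)$. Then $\nabla\ell=M^\top\nabla\psi$ and $\psi(0)=E$. Equation (1) says that $M(y)^\top\delta=-\nabla\ell(y)$, so $\nabla\psi(0)=-\delta$. The energy is

$$F=G(\varepsilon):=\psi(\varepsilon)+\tfrac\kappa2\|\varepsilon\|^2+\sum_vr_v|\varepsilon_v|,$$

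and (9) reads

$$\dot x=-\Gamma M^\top\xi,\qquad \xi:=\nabla\psi(\varepsilon)+\kappa\varepsilon+u.\tag{15}$$

Put $W=F-E$, and let $\varepsilon^0$ be the initial error.

**Claim 1:** *Solutions exist for all $t\ge0$, and $\dot W\le-\gamma_0\|M^\top\xi\|^2$ almost everywhere.*

For almost every $t$, both $\varepsilon_v$ and $|\varepsilon_v|$ are differentiable. If $\varepsilon_v(t)=0$ at such a time, both derivatives vanish. Hence $\frac{d}{dt}r_v|\varepsilon_v|=u_v\dot\varepsilon_v$ almost everywhere. It follows that

$$\dot W=\langle\xi,M\dot x\rangle=-\langle M^\top\xi,\Gamma M^\top\xi\rangle,$$

which gives the inequality.

Since $F\le F_0$, $\psi\ge0$ and $\kappa\ge1$, the error stays in the ball

$$\Omega=\Big\{\varepsilon:\ \|\varepsilon\|^2\le\|\varepsilon^0\|^2+2\psi(\varepsilon^0)+2\sum_vr_v|\varepsilon_v^0|\Big\}.$$

So $x$ stays in a compact set. A differential inclusion whose right-hand side is upper semicontinuous, with nonempty compact convex values, has local solutions, and they extend as long as they remain in a compact set [21, §7]. This applies to (15), and $u$ is recovered measurably from $x$ and $\dot x$. The claim follows.

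Let $-\Lambda$ be the minimum over $\Omega$ of the smallest eigenvalue of $\nabla^2\psi$. Let $\sigma>0$ be the minimum of the smallest singular value of $M$ over the preimage of $\Omega$. Neither depends on $\kappa$ or on the rates. Assume $m>0$ and $\nu=\kappa-\Lambda>0$.

**Claim 2:** *If $0\ne\varepsilon\in\Omega$, then $W>0$ and $\|\xi\|^2\ge m^2+2\nu W$.*

The function $G$ is $\nu$-strongly convex on $\Omega$, and $\xi$ is a subgradient at $\varepsilon$. Also, $\sum_v(r_v|\varepsilon_v|-\delta_v\varepsilon_v)\ge m\|\varepsilon\|$. Expanding $\psi$ at $0$ gives the first inequality below, and strong convexity at $\varepsilon$ gives the second:

$$m\|\varepsilon\|+\tfrac\nu2\|\varepsilon\|^2\ \le\ W\ \le\ \|\xi\|\,\|\varepsilon\|-\tfrac\nu2\|\varepsilon\|^2.$$

Hence $W>0$ and $\|\xi\|-\nu\|\varepsilon\|\ge m$. The second inequality then gives

$$\|\xi\|^2-2\nu W\ge(\|\xi\|-\nu\|\varepsilon\|)^2\ge m^2.$$

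**Part 1.** By the two claims, $\dot W\le-\gamma_0\sigma^2(m^2+2\nu W)$ while $W>0$. During this time,

$$m^2<m^2+2\nu W(t)\le\big(m^2+2\nu W(0)\big)\exp(-2\nu\gamma_0\sigma^2t).$$

So $W$ vanishes by the time $T$ in (10). It is nonnegative and nonincreasing, so $x=y$ from then on. Thus $\dot x=0$, and (15) gives $\xi=0$. This means $u=\delta$ almost everywhere after $T$.

To see that (10) is attained, take one hidden node with constant prediction and rate $\gamma_0$, and one output $wx_v$. Let $\delta_v\ge0$ and $\varepsilon^0>0$. Then $\sigma=1$ and $\nu=\kappa+w^2$. While $\varepsilon>0$, we have $\dot\varepsilon=-\gamma_0(m+\nu\varepsilon)$ and $W=m\varepsilon+\frac\nu2\varepsilon^2$. The error first vanishes at time $\frac1{\gamma_0\nu}\log(1+\nu\varepsilon^0/m)$, which equals (10).

**Part 2.** Let $\kappa=1$ and $r_v=r\ge1$. From $F\le F_0$, we get

$$\|\varepsilon\|\le\|\varepsilon\|_1\le\psi(\varepsilon^0)+\tfrac12\|\varepsilon^0\|^2+\|\varepsilon^0\|_1.$$

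So $\varepsilon$ stays in a ball that does not depend on $r$. On this ball, let $C$ bound $\|\nabla\psi\|_\infty$, and let $\sigma'>0$ bound the singular values of $M$ from below.

Take $r>C$. Then $W\ge(r-C)\|\varepsilon\|_1$, and $|\xi_v|\ge r-C$ whenever $\varepsilon_v\ne0$. Thus $\dot W\le-\gamma_0\sigma'^2(r-C)^2$ until $\varepsilon=0$. We conclude as in part 1. ∎

## Appendix D: Proof that the Thresholds Are Necessary

**Proof of Theorem 4.** Suppose that the increments converge to those of BP along some sequence of states. The bias increments give $e_c\to\delta_c$ for all $c$. The connection increments then give

$$f(x_p)\to f(y_p)\quad\text{for every parent }p\text{ of every node }c\text{ with }\delta_c\ne0.\tag{16}$$

**Claim:** *If $v\in H$ and $\delta_v\ne0$, then $\varepsilon_v\to0$.*

Applying (16) at $v$ gives $\mu_v\to y_v$. Since $\delta_v=f'(y_v)\sum_c\theta_{cv}\delta_c$, we have $f'(y_v)\ne0$, and some child $c$ has $\delta_c\ne0$. Applying (16) at $c$ gives $f(x_v)\to f(y_v)$. By the assumption on $f$, we have $f(y_v-\eta)<f(y_v)<f(y_v+\eta)$ for every $\eta>0$. So $x_v\to y_v$ by monotonicity, which proves the claim.

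In case 1, take a hidden $v$ with $\delta_v\ne0$. Then $\delta_v=\lim\varphi_v'(\varepsilon_v)=\varphi_v'(0)=0$, a contradiction.

In case 2, take $v$ with $|\delta_v|>r_v$. Then $|\delta_v|=\lim|\kappa_v\varepsilon_v+u_v|\le r_v$, again a contradiction. ∎

## Appendix E: Proof that Explicit Schemes Must Be Tuned

**Proof of Theorem 5.** Let $\Phi_\gamma(z,s)=(z+\gamma V(z,s),\,s)$.

**Claim 1:** *For all but countably many $\gamma$, the derivative of $\Phi_\gamma$ is invertible almost everywhere.*

At a point where $V$ is differentiable, the determinant is $\det(I+\gamma\,\partial_zV)$. This polynomial in $\gamma$ has degree at most $N$ and equals $1$ at $\gamma=0$. Let $Z_\gamma$ be the set of points where it vanishes. Then each point lies in at most $N$ of the sets $Z_\gamma$.

For any ball $B$, the measures of finitely many distinct $Z_\gamma\cap B$ therefore sum to at most $N|B|$. So only countably many of them are positive. Exhausting the space by countably many balls proves the claim.

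**Claim 2:** *For such $\gamma$, preimages of null sets under $\Phi_\gamma$ are null.*

For an integer $j\ge1$, let $A_j$ be the set of points $p$ such that

$$\|\Phi_\gamma(p')-\Phi_\gamma(p)\|\ge\|p'-p\|/j\qquad\text{whenever }\|p'-p\|<1/j.$$

Every point with an invertible derivative lies in some $A_j$. Cut $A_j$ into countably many pieces of diameter less than $1/j$. On each piece, $\Phi_\gamma$ is injective and has a Lipschitz inverse. Lipschitz maps between spaces of equal dimension send null sets to null sets, so the claim follows.

Now let $Y_t=\{(z,s):P_t(z)=h(s)\}$. For each $z$, its section in $s$ is a hyperplane, so $Y_t$ is null by Fubini's theorem. By Claim 2, its preimage under the $t$-th iterate of $\Phi_\gamma$ is null. The union over $t$ is null too, which is the first assertion.

If $V$ is locally Lipschitz, the time-$t$ map $(z_0,s)\mapsto(z(t),s)$ is injective on its open domain. Its inverse is the backward flow, which is locally Lipschitz. So the preimage of $Y_t$ is again null. ∎
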